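\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\journal{arXiv}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pb}{\overline{\Phi}}
\DeclareMathOperator{\PR}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Asymptotically Exact Trace Bounds for Gaussian Quadratic Forms in an Arbitrary Function of a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every continuous function $f$, we bound the tails of $Q_f=X^\top f(M)X$, where $X\sim N(\mu,I_n)$, using only $\tr M^k$ and $\mu^\top M^k\mu$ for $k\le2$ and an interval containing the spectrum of $M$. The bound improves the inequality of Gallagher, Aslett, Steinsaltz and Christ and removes its shape conditions on $f$. We then show that it is nearly the best of all bounds based on these data, however derived. For non-degenerate data it exceeds the worst-case tail probability $p$ by a factor tending to one whenever $\log(1/p)=o(n)$, which Chernoff bounds do not achieve. Its critical values are optimal up to an explicit additive term that does not grow with $n$ and grows only like $\log\log(1/p)$.
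\end{abstract}

\begin{keyword}
quadratic form \sep matrix function \sep tail bound \sep moment problem \sep least favourable spectrum
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}

We ask how small a tail bound for
\[
Q_f=X^\top f(M)X\sim\sum_{i=1}^n f(\eta_i)(Z_i+\delta_i)^2
\]
can be made without diagonalising $M$. Here $X\sim N(\mu,I_n)$, the real symmetric matrix $M$ has eigenvalues $\eta_i$, the $\delta_i$ are the coordinates of $\mu$ in an orthonormal eigenbasis, and the $Z_i$ are independent standard normal variables. Such forms supply the null distributions of kernel independence tests and variance component tests. When many large matrices must be screened, the affordable data are an interval $[a,b]$, $a<b$, containing the spectrum, and the numbers
\begin{equation}\label{eq:data}
s_k=\tr M^k=\sum_i\eta_i^k,\qquad m_k=\mu^\top M^k\mu=\sum_i\delta_i^2\eta_i^k,\qquad k=0,1,2.
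\end{equation}
Call a pair $(M,\mu)$ \emph{compatible} if it has these data. The smallest valid bound that depends only on the data is
\[
P^*(q)=\sup\{\PR(Q_f\ge q):(M,\mu)\text{ compatible}\}.
\]

Put $\L_1(x)=-\frac12\log(1-2x)$ and $\L_2(x)=x/(1-2x)$ for $x<1/2$, and let both be $+\infty$ otherwise. With $\lambda_i=f(\eta_i)$, the cumulant generating function (cgf) of $Q_f$ is
\begin{equation}\label{eq:K}
K(t)=\sum_i\bigl\{\L_1(t\lambda_i)+\delta_i^2\L_2(t\lambda_i)\bigr\},
\end{equation}
where terms with coefficient zero are omitted. Improving on Christ \cite{Christ}, Gallagher, Aslett, Steinsaltz and Christ majorised the summands by parabolas in $\eta_i$ and obtained the following.

\begin{thm}[\cite{GASC}, Theorem 3]\label{T:old}
Let $L=\max_i|\eta_i|$, $f(0)=0$ and $c=f'(0)$, and let $t>0$ satisfy $2t\max_{[-L,L]}|f|<1$. Put $A_j=\{\L_j(tf(L))-ctL\}/L^2$, and suppose that $\L_j(tf(x))\le A_jx^2+ctx$ on $[-L,L]$ for $j=1,2$. Then
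\[
\PR(Q_f>q)\le B_t(q):=\exp\{A_1s_2+A_2m_2+ct(s_1+m_1)-tq\}.
\]
\end{thm}

We have taken as the hypothesis the property that the proof uses. In \cite{GASC} it is obtained from shape conditions on $f$, which are checked for powers, and the bound is then minimised over $t$. Its authors suggest adding an intercept to the parabolas, in order to reach functions such as $\exp$, and treating the two ends of the spectrum separately. We adopt both suggestions. They do not suffice to approach $P^*$, because Markov's inequality itself loses an unbounded factor.

Other work concerns the case $f(x)=x$. The standard inequality is that of Laurent and Massart \cite{LM}; see \cite[Lemma B.11]{Spok} for a non-central version and \cite{HKZ,Sko} for sub-Gaussian vectors. Moshksar \cite{Mok} sharpens the constants for central forms and adds bounds of several other kinds. Zhang and Zhou \cite{ZZ} give lower bounds that match up to constants in the exponent. Exact extremal results are known for central forms: Sz\'ekely and Bakirov \cite{SB} fix the trace of a positive form, and Hallman \cite{Hall} fixes the operator and Hilbert--Schmidt norms and finds the extremal tail beyond a threshold whose position he leaves as a conjecture. For non-linear $f$ we know of no improvement on Theorem \ref{T:old}, and of no matching lower bound.

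We give a bound for every continuous $f$, together with compatible pairs that nearly attain it. This determines $P^*$ asymptotically. Section 2 states the results and derives some special cases, Section 3 gives a numerical comparison, and Section 4 lists what remains open. The longer proofs are in Section 5.

\section{Main Results}

We first need a substitute for Markov's inequality that works in both directions. Let $\Pb$ be the standard normal tail function. The \emph{signed root} of a cgf $H$ is
\[
r_H(q)=\sgn\bigl(q-H'(0)\bigr)\Bigl(2\sup_{t\in\mathbb R}\{tq-H(t)\}\Bigr)^{1/2}\in[-\infty,\infty].
\]

\begin{lem}\label{L:root}
Let $Q=\sum_i\lambda_i(Z_i+\delta_i)^2$ with real $\lambda_i$, and put $\lambda_+=\max(0,\max_i\lambda_i)$ and $\lambda_-=\min(0,\min_i\lambda_i)$. Let $K_\pm$ be the sum \eqref{eq:K} with one term $\L_1(t\lambda_\pm)$ deleted; nothing is deleted if $\lambda_\pm=0$. Then for all real $q$,
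\[
\PR(Q>q)\le\Pb\bigl(r_{K_-}(q)\bigr)\qquad\text{and}\qquad\PR(Q\ge q)\ge\Pb\bigl(r_{K_+}(q)\bigr).
\]
\end{lem}

The signed root is familiar from saddlepoint approximation \cite{LR,Kuo}. Inequalities of this type are known for binomial \cite{ZS}, gamma and inverse Gaussian laws \cite{Har}, and they suggested the lemma. We make no claim of novelty for the upper bound with non-negative weights. Our application needs both bounds, with weights of either sign, so we give a full proof.

From now on $f$ is any continuous function on $[a,b]$, not identically zero, and
\[
h=\max(0,\max f),\qquad\ell=\max(0,-\min f),\qquad d=\max(h,\ell).
\]
Let $\M(s)$ be the set of positive measures on $[a,b]$ with moments $s=(s_0,s_1,s_2)$. For continuous $g$ put
\begin{equation}\label{eq:S}
S(g;s)=\max_{\nu\in\M(s)}\int g\dd\nu
=\inf\Bigl\{\sum_{k=0}^2c_ks_k:\ \sum_{k=0}^2c_kx^k\ge g(x)\text{ on }[a,b]\Bigr\}.
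\end{equation}
The second equality is the classical duality of the moment problem \cite{KS}; our proofs use only the obvious inequality $\le$. It expresses $S$ as a linear programme in three unknowns, whatever the value of $n$. With $1/(2h)=\infty$ when $h=0$, define
\begin{align*}
\Psi(t)&=S\bigl(\L_1(tf);s\bigr)+S\bigl(\L_2(tf);m\bigr),\\
J(q)&=\sup_{0\le t<1/(2h)}\Bigl\{tq-\Psi(t)-\tfrac12\log(1+2\ell t)\Bigr\}.
\end{align*}

Three further functions of the data enter the error terms. The first measures how far the spectrum is from being concentrated at one point or at the two endpoints:
\[
\kappa=\frac{1}{(b-a)^2}\min\Bigl\{\sum_i(\eta_i-s_1/n)^2,\ \sum_i(\eta_i-a)(b-\eta_i)\Bigr\}.
\]
The second is $T=S(|f|;s)\le nd$. The third is $\sigma^2$, the infimum of $\Var Q_f$ over compatible pairs.

\begin{thm}\label{T:main}
Let $J(q)>0$ and $z=\sqrt{2J(q)}$. Then
\begin{equation}\label{eq:upper}
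P^*(q)\le U(q):=\Pb(z).
\end{equation}
Suppose further that $z<\infty$ and $\kappa\ge7$, and put $\Delta=6d+21T/\kappa$. Then
\begin{equation}\label{eq:shift}
P^*\bigl(q-\Delta\{1+2\log(1+z)\}\bigr)\ge U(q).
\end{equation}
If also $\sigma>0$ and $z+5\Delta/\sigma\le\sigma/(12d)$, then
\begin{equation}\label{eq:ratio}
\Pb(z+5\Delta/\sigma)\le P^*(q)\le\Pb(z).
\end{equation}
\end{thm}

Lower tails are covered by replacing $f$ with $-f$. Any $t$ and any majorising parabolas give a lower bound for $J$, so \eqref{eq:upper} remains valid if the optimisations are stopped early.

By \eqref{eq:shift}, no method using the same data can lower our critical value at level $p=\Pb(z)$ by more than $\Delta\{1+2\log(1+z)\}$, where $z\le\sqrt{2\log(1/p)}$. If $\kappa\ge cn$, then $\Delta\le(6+21/c)d$. Decaying spectra are covered too: if $a=0$ and $|f(x)|\le Ax$, then $\Delta\le6d+21As_1/\kappa$, and this estimate does not increase when zero eigenvalues are appended.

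\begin{cor}\label{C:exact}
For each $c>0$ there is a constant $C$ with the following property. If $n\ge C$, $\kappa\ge cn$, $\sigma^2\ge cnd^2$ and $0<z\le\sqrt{cn}/24$, then
\[
1\le\frac{U(q)}{P^*(q)}\le1+\frac{C(1+z)}{\sqrt n}.
\]
\end{cor}
\noindent\textit{Proof:}
Let $z'=z+5\Delta/\sigma$. Then $z'-z=O(n^{-1/2})$, so \eqref{eq:ratio} applies for large $n$. The normal hazard rate at $x\ge0$ is at most $1+x$. Hence $\log\{\Pb(z)/\Pb(z')\}\le(z'-z)(1+z')$, which is bounded and of order $(1+z)/\sqrt n$. \qed

\begin{cor}\label{C:compare}
In the setting of Theorem \ref{T:old}, let $[a,b]\subseteq[-L,L]$ and $B=B_t(q)<1/\sqrt2$. Then $J(q)>0$ and
\[
U(q)\le B\Big/\sqrt{\max\bigl\{2,\ \pi\log(1/(2B^2))\bigr\}}.
\]
\end{cor}
\noindent\textit{Proof:}
The parabolas of Theorem \ref{T:old} are admissible in \eqref{eq:S}, and $2\ell t<1$. Therefore $2J(q)\ge\log(1/(2B^2))$. Now use $\Pb(x)\le\e^{-x^2/2}/\max\{2,\sqrt{2\pi}\,x\}$ for $x\ge0$. \qed

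By Lemma \ref{L:root}, the same right side bounds $\PR(Q_f>q)$ whenever $\e^{K(t)-tq}\le B<1/\sqrt2$ for some $t>0$ with $2\ell t\le1$. So no Chernoff bound of this kind can satisfy Corollary \ref{C:exact}, however well it estimates the cgf.

For many functions $\Psi$ has a closed form. It is a Gauss--Radau rule, as used for determinants by Bai and Golub \cite{BG}.

\begin{cor}\label{C:radau}
Let $f\in C^3[a,b]$ with $f',f'',f'''\ge0$. This includes $x$ and $\e^x$ on any interval, and positive integer powers when $a\ge0$. Put $e_1=bs_0-s_1$ and $e_2=b^2s_0-2bs_1+s_2$. Then, for $g=\L_j(tf)$ with $0\le t<1/(2h)$,
\[
S(g;s)=\frac{e_1^2}{e_2}\,g\Bigl(b-\frac{e_2}{e_1}\Bigr)+\Bigl(s_0-\frac{e_1^2}{e_2}\Bigr)g(b),
\]
read as $s_0g(b)$ if $e_1=0$. The same holds with $m$ in place of $s$.
\end{cor}
\noindent\textit{Proof:}
For $\nu\in\M(s)$ we have $e_k=\int(b-x)^k\dd\nu$, so the case $e_1=0$ is clear. Otherwise $x_0=b-e_2/e_1$ lies in $[a,b)$ and $e_1^2\le s_0e_2$, and the displayed two-point measure belongs to $\M(s)$. The first three derivatives of $\L_j$ are positive, so $g'''\ge0$. Let $P$ be the parabola tangent to $g$ at $x_0$ and equal to $g$ at $b$. Then $g(x)-P(x)=g'''(\xi)(x-x_0)^2(x-b)/6\le0$ for some $\xi\in[a,b]$. Thus $\int g\dd\nu\le\int P\dd\nu$ on $\M(s)$, with equality for the two-point measure. \qed

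Even crude parabolas give the Laurent--Massart inequality with the normal tail in place of $\e^{-z^2/2}$, at the cost of a shift by $\ell$.

\begin{cor}
Let $f(x)=x$ and $v=(2s_2+4m_2)^{1/2}>0$. For all $z>0$,
\[
\PR\bigl(X^\top MX\ge s_1+m_1+vz+hz^2+\ell\bigr)\le\Pb(z).
\]
\end{cor}
\noindent\textit{Proof:}
For $x\le h$ and $j=1,2$ we have $\L_j(tx)\le tx+jt^2x^2/(1-2th)$, by \eqref{eq:rep} below. Hence $\Psi(t)\le t(s_1+m_1)+v^2t^2/\{2(1-2th)\}$. Also $\frac12\log(1+2\ell t)\le\ell t$. The choice $t=z/(v+2hz)$ gives $J\ge z^2/2$ at the stated threshold. \qed

\section{Examples}

Take $\mu=0$, $[a,b]=[0,1]$, $L=1$ and $s=(120,60,40)$. The measure in Corollary \ref{C:radau} is then the spectrum of an actual matrix $M^*$, with $90$ eigenvalues equal to $1/3$ and $30$ equal to $1$. Applying the lower bound of Lemma \ref{L:root} to $M^*$ gives a floor beneath every valid critical value.

Table \ref{tab} compares critical values at level $p=10^{-6}$. Each entry is $\inf_{t>0}\{H(t)+x\}/t$ for the relevant cgf or cgf bound $H$. For the two Chernoff columns $x=\log(1/p)$, and for the other two $x=z^2/2$ with $\Pb(z)=p$.

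\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$f(x)$ & Theorem \ref{T:old} & Chernoff with $\Psi$ & Theorem \ref{T:main} & Floor\\
\hline
$x$    & 127.0 & 124.8 & 116.9 & 115.3\\
$x^2$  & 107.0 & 101.3 & 93.6 & 92.0\\
$x^3$  & 107.0 & 94.3 & 86.6 & 85.0\\
$x^4$  & 107.0 & 92.0 & 84.3 & 82.7\\
$\e^x$ & not applicable & 399.6 & 377.0 & 372.9\\
\hline
\end{tabular}
\caption{Critical values at level $10^{-6}$, rounded to one decimal place.}\label{tab}
\end{table}

The first gap in each row is due to the better parabolas, which make use of $n$ and $a$. The second is due to avoiding Markov's inequality. The third is the most that any further improvement could gain, and it is much smaller than the general constant in \eqref{eq:shift}. If $s$ is multiplied by a large integer $N$, then for $f(x)=x^3$ the three gaps are of order $N$, $\sqrt N$ and $1$ respectively.

\section{Conclusions}

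For non-degenerate data, Theorem \ref{T:main} identifies the worst-case tail of $Q_f$ up to a factor $1+o(1)$ at all levels that are not exponentially small in $n$. It locates the worst-case critical value at every level below $1/2$. Only continuity is required of $f$.

We have not computed $P^*$ exactly. Far in the tail a logarithm remains in \eqref{eq:shift}, and exact results such as \cite{Hall} can be sharper in the special cases they cover. The upper bound holds for all data, but we prove its optimality only for $\kappa\ge7$, with constants that have not been optimised. If higher traces are available, \eqref{eq:upper} holds with polynomials in place of parabolas, by the same proof. Extending \eqref{eq:shift} and \eqref{eq:ratio} would require a version of Lemma \ref{L:round} for more moments.

\section{Proofs of Main Results}

\noindent\textbf{Proof of Lemma \ref{L:root}}

\noindent The second inequality is the first applied to $-Q$ and $-q$, so we prove the first. We write both sides as integrals of an angle and compare the angles. The contour is the path of steepest descent. Kwa\'snicki \cite{Kwa} studied this curve for exponents of the present kind, and also combined deformation to it with integration by parts. We prove the facts that we need. In this proof $\ell$ stands for $-\lambda_-$.

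\emph{Step 1: regularisation.} After dropping null terms,
\[
K_-(t)=\sum_j\{\alpha_j\L_1(t\lambda_j)+\beta_j\L_2(t\lambda_j)\},
\]
where $\alpha_j,\beta_j\ge0$, $\alpha_j+\beta_j>0$, $\lambda_j\ne0$ and $\lambda_j\ge-\ell$. Each term is the cgf of a scaled gamma or compound Poisson variable. The sum is finite exactly on the open interval $D=\{t:2t\lambda_j<1\text{ for all }j\}$. For $\varepsilon>0$ let $Y$ have cgf
\[
H(t)=K_-(t)+\varepsilon\Bigl[t^2/2+\sum_j\{\L_1(t\lambda_j)-t\lambda_j\}\Bigr],
\]
and let $Z$ be standard normal and independent of $Y$. As $\varepsilon\downarrow0$, the variable $Y-\ell Z^2$ converges in law to $Q$. Moreover $H\downarrow K_-$ pointwise and $H'(0)=K_-'(0)$, so $r_H(q)\to r_{K_-}(q)$. By the portmanteau theorem it suffices to prove
\begin{equation}\label{eq:goal}
\PR(Y-\ell Z^2>q)\le\Pb(r),\qquad r=r_H(q).
\end{equation}
Put $\varphi(w)=H(w)-qw$, extended to non-real $w$ with principal logarithms. On $D$ we have $\varphi''>0$, and $\varphi\to+\infty$ at both ends. Its minimiser $\hat t$ has the sign of $r$, and $\varphi(\hat t)=-r^2/2$.

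\emph{Step 2: an identity.} We have
\begin{equation}\label{eq:rep}
\L_1(w\lambda)=w\lambda+\int_0^\lambda\frac{2xw^2}{1-2xw}\dd x,\qquad
\L_2(w\lambda)=w\lambda+\frac{2\lambda^2w^2}{1-2\lambda w}.
\end{equation}
Hence $\varphi(w)=\varphi'(0)w+\int w^2(1-2xw)^{-1}\gamma(\mathrm dx)$ for a non-zero finite positive measure $\gamma$ on the convex hull of $0$ and the $\lambda_j$. On this hull $x\ge-\ell$, and $1-2xt>0$ for $t\in D$. For non-real $w$, clearing denominators verifies that
\[
\frac{t^2\,|1-2xw|^2}{1-2xt}=\frac{(t-w)(t-\bar w)}{1-2xt}-|w|^2+2t(\re w-x|w|^2).
\]
Integrate against $\gamma_w(\mathrm dx)=|1-2xw|^{-2}\gamma(\mathrm dx)$. For $t\in D$ or $t$ non-real this gives
\[
\varphi(t)=(t-w)(t-\bar w)\int\frac{\gamma_w(\mathrm dx)}{1-2xt}-y+c_wt,
\]
where $y=|w|^2\gamma_w(\mathbb R)>0$ and $c_w$ is real.

Let $\Gamma=\{w:\im w>0,\ \im\varphi(w)=0\}$. For $w\in\Gamma$, taking $t=w$ shows that $c_w=0$ and $\varphi(w)=-y$. With $\bar\gamma_w$ the normalisation of $\gamma_w$ to a probability measure, we obtain
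\begin{equation}\label{eq:key}
1+\frac{\varphi(t)}{y}=\frac{(t-w)(t-\bar w)}{|w|^2}\int\frac{\bar\gamma_w(\mathrm dx)}{1-2xt},\qquad w\in\Gamma.
\end{equation}
Since $\im\{w/(1-2xw)\}>0$, the integral does not vanish at $t=w$. Thus $\varphi'\ne0$ on $\Gamma$.

\emph{Step 3: the contour.} For $w=u+iv$ with $v>0$,
\begin{gather*}
\frac{\im\varphi(w)}v=\text{const}+\varepsilon u+\sum_jR_j(w),\\
R_j(w)=-(\alpha_j+\varepsilon)\frac{\arg(1-2\lambda_jw)}{2v}+\frac{\beta_j\lambda_j}{|1-2\lambda_jw|^2}.
\end{gather*}
Both terms of $R_j$ have the sign of $\lambda_j$, and $R_j$ is bounded on $\{\lambda_ju\le0\}$. So $\Gamma$ lies in a vertical strip.

Next, $|R_j(w)|\to\infty$ as $w$ tends to a real $t$ with $2\lambda_jt\ge1$. If $2\lambda_jt>1$, this is because the argument tends to $\pm\pi$. If $2\lambda_jt=1$, it follows from $|\arg(1-2\lambda_jw)|\ge2|\lambda_j|v/|1-2\lambda_jw|$. The terms of the opposite sign stay bounded, so $\Gamma$ does not accumulate at such $t$. As $w\to t\in D$, the quotient $\im\varphi(w)/v$ tends to $\varphi'(t)$. Hence $\hat t$ is the only possible real accumulation point of $\Gamma$.

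In any vertical strip we also have
\begin{equation}\label{eq:decay}
\re\varphi(u+iv)\le\text{const}-\varepsilon v^2/2,\qquad v\ge1.
\end{equation}
It follows that $\{w\in\Gamma:y_0\le-\varphi(w)\le y_1\}$ is compact whenever $r^2/2<y_0<y_1$.

As $\varphi''(\hat t)>0$, an analytic arc of $\Gamma$ leaves $\hat t$ vertically, and $\varphi$ decreases along it. Parametrise it by $\varphi(w(y))=-y$, so that $w'=-1/\varphi'(w)$. By the compactness just noted and Step 2, the solution continues for all $y>r^2/2$. Since $\varphi$ is bounded on bounded subsets of $\Gamma$, we have $\im w(y)\to\infty$ as $y\to\infty$.

\emph{Step 4: inversion.} On the upper half-plane put
\[
\zeta=\sqrt{1+2\ell w},\qquad G(w)=\log w-2\log(1+\zeta),\qquad\theta=\im G.
\]
Then $G'=1/(w\zeta)$. The function $G$ extends continuously to the real axis, apart from a logarithmic singularity at $0$, and is real on $(0,\infty)$. If $\ell>0$, then $2\ell\e^G=(\zeta-1)/(\zeta+1)$ lies in the upper half-plane, and the cosine of its argument is $(|\zeta|^2-1)/|\zeta^2-1|$. Thus
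\begin{equation}\label{eq:tau}
0<\theta<\pi,\qquad\cos\theta=\frac{\tau}{|w|},\qquad\text{where }1+2\ell\tau=|1+2\ell w|.
\end{equation}
For $\ell=0$ the same holds with $\tau=\re w$.

Fix a positive $t_0\in D$. Laplace inversion and integration by parts, in which the boundary term is real, give
\[
\PR(Y-\ell Z^2>q)=\frac1\pi\im\int_{t_0}^{t_0+i\infty}\frac{\e^{\varphi(w)}}{w\zeta}\dd w
=-\frac1\pi\im\int_{t_0}^{t_0+i\infty}G\dd(\e^{\varphi}).
\]
Move the last contour to the real segment from $t_0$ to $\hat t$, followed by the curve $w(y)$. This is allowed because the singularity of $G$ is only logarithmic, and horizontal connecting segments contribute nothing in the limit by \eqref{eq:decay}.

On the new contour $\varphi$ is real, so the probability equals $-\pi^{-1}\int\theta\dd(\e^\varphi)$. On $(0,\infty)$ we have $\theta=0$. If $\hat t<0$, then from $0$ to $\hat t$ the function $\e^\varphi$ decreases from $1$ to $\e^{-r^2/2}$, while $\theta\le\pi$. Therefore
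\[
\PR(Y-\ell Z^2>q)\le\mathbf 1_{\{r<0\}}(1-\e^{-r^2/2})+\frac1\pi\int_{r^2/2}^\infty\theta(w(y))\,\e^{-y}\dd y.
\]
A standard normal variable has the law of $\sqrt{2E}\cos\Theta$, where $E$ is standard exponential and $\Theta$ is independent and uniform on $(0,\pi)$. Conditioning on $E$ gives
\[
\Pb(r)=\mathbf 1_{\{r<0\}}(1-\e^{-r^2/2})+\frac1\pi\int_{r^2/2}^\infty\arccos\Bigl(\frac r{\sqrt{2y}}\Bigr)\e^{-y}\dd y.
\]
So \eqref{eq:goal} will follow if $\cos\theta\ge r/\sqrt{2y}$ at $w=w(y)$.

\emph{Step 5: comparison of angles.} The definition of $\tau$ gives $\tau+\ell\tau^2=\re w+\ell|w|^2$. Together with \eqref{eq:tau}, this yields, for real $t$,
\begin{equation}\label{eq:square}
\frac{|t-w|^2}{|w|^2}=(1+2\ell t)\sin^2\theta+\frac{(t-\tau)^2}{|w|^2}.
\end{equation}

Suppose that $\tau<0$. Then $1-2x\tau\ge1+2\ell\tau>0$ for all $x\ge-\ell$, so $\tau\in D$. Taking $t=\tau$ in \eqref{eq:key} and \eqref{eq:square} gives $\varphi(\tau)\le-y\cos^2\theta<0=\varphi(0)$. By convexity $\hat t<0$. Hence $r<0$ and $r^2/2\ge y\cos^2\theta$, that is, $r/\sqrt{2y}\le\cos\theta$.

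Suppose that $\tau\ge0$. Then $\cos\theta\ge0$, and we may assume $r>0$. Now $\hat t>0$, so $0<1-2x\hat t\le1+2\ell\hat t$ on the support of $\gamma$. Taking $t=\hat t$ in \eqref{eq:key} and \eqref{eq:square} gives $1-r^2/(2y)\ge\sin^2\theta$, which is again the required inequality. \qed

\medskip
The measures in \eqref{eq:S} need not come from a compatible pair. Multiplicities must be integers, and the non-centrality must sit on eigenvalues. The next lemma repairs both defects while keeping the traces exactly. A \emph{counting measure} is a finite sum of unit point masses on $[a,b]$.

\begin{lem}\label{L:round}
Let $\kappa\ge7$. Let $\nu\in\M(s)$ have at most five atoms, and let $\nu_1$ be a counting measure of mass at most $7$. There are counting measures $\nu_0\le\nu$ and $\nu_2$ such that $\nu_0+\nu_1+\nu_2\in\M(s)$ and
\[
\int|f|\dd(\nu-\nu_0)\le5d+\frac{7T}\kappa,\qquad\int|f|\dd(\nu_1+\nu_2)\le\frac{14T}\kappa.
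\]
\end{lem}
\noindent\textit{Proof:}
After an affine change of variable, $[a,b]=[0,1]$. Put $\epsilon=7/\kappa\le1$. Consider a signed measure $\chi\ge\epsilon\nu-\chi'$, where $\chi'$ is positive with mass at most $7$, and let $u_0,u_1,u_2$ be the moments of $\chi$. By the definition of $\kappa$,
\[
\int(x-c)^2\dd\chi\ge0\quad(0\le c\le1),\qquad\int x(1-x)\dd\chi\ge7-\frac74>\frac14.
\]
Adding the second inequality to the first with $c=0$ and with $c=1$ shows that $0<u_1<u_0$. Taking $c=u_1/u_0$ then gives
\[
u_1^2/u_0\le u_2\le u_1-1/4.
\]
So $\chi$ has the moments of a positive measure, namely a mixture of the point mass at $u_1/u_0$ and a measure on $\{0,1\}$. If $u_0$ is an integer, $\chi$ even has the moments of a counting measure. Indeed, on the connected set $\{x\in[0,1]^{u_0}:\sum x_i=u_1\}$, the function $\sum x_i^2$ equals $u_1^2/u_0$ at the constant vector. It is at least $u_1-1/4$ at a vector with at most one coordinate in $(0,1)$. It therefore takes the value $u_2$.

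Obtain $\nu_0$ by rounding down the masses of $(1-\epsilon)\nu$. Then $\nu-\nu_0=\epsilon\nu+\omega$, where $\omega$ is positive with mass at most $5$. This proves the first estimate. The signed measure $\chi=\nu-\nu_0-\nu_1$ has integer mass, so it has the moments of a counting measure $\nu_2$. Likewise $\chi=\epsilon\nu-\omega$ has the moments of a positive measure $\omega'$. Then $(\nu_1+\nu_2+\omega')/(2\epsilon)\in\M(s)$, which proves the second estimate. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T:main}}

\noindent\emph{The upper bound.} Take a compatible pair. The measures with masses $1$ and $\delta_i^2$ at the $\eta_i$ belong to $\M(s)$ and $\M(m)$ respectively, so $K\le\Psi$ on $[0,1/(2h))$. Since $\lambda_-\ge-\ell$,
\[
K_-(t)\le\Psi(t)+\tfrac12\log(1+2\ell t).
\]
Hence $\sup_{t\ge0}\{tq-K_-(t)\}\ge J(q)>0$. This implies $q>K_-'(0)$ and $r_{K_-}(q)\ge z$, so $\PR(Q_f>q)\le\Pb(z)$ by Lemma \ref{L:root}. There is no atom at $q$, because either $Q_f$ has a continuous law, or $Q_f=0$ and $q>0$. This proves \eqref{eq:upper}.

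\emph{A least favourable pair.} Fix $0<t_1<1/(2h)$, and a number $\Lambda\ge1$ such that $\L_1(x)\le\Lambda x$ on $[0,t_1h]$. We construct a compatible pair for which
\begin{equation}\label{eq:base}
K_+(t)\ge t(q-\Lambda\Delta)-z^2/2,\qquad0\le t\le t_1,
\end{equation}
and for which, if $h>0$, the sum $K_+$ still contains a term $\L_1(th)$.

For $(\nu,\rho)\in\M(s)\times\M(m)$ and $t\in[0,t_1]$ let
\[
F(t;\nu,\rho)=\int\L_1(tf)\dd\nu+\int\L_2(tf)\dd\rho-t(q-\ell).
\]
This is continuous and convex in $t$. It is affine and weakly continuous in $(\nu,\rho)$, which ranges over a weakly compact convex set. As $\ell t\ge\frac12\log(1+2\ell t)$, the definition of $J$ gives $\max_{\nu,\rho}F\ge-z^2/2$ for each $t$. By the minimax theorem \cite{Sion}, a single pair $(\nu,\rho)$ satisfies $F\ge-z^2/2$ on all of $[0,t_1]$.

Let $t_0$ minimise this $F$ on $[0,t_1]$. By Carath\'eodory's theorem we may replace $\nu$ by a measure with at most five atoms and the same integrals of
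\[
1,\quad x,\quad x^2,\quad\L_1(t_0f),\quad f\L_1'(t_0f).
\]
Do the same for $\rho$, using $\L_2$. This preserves $F$ and $\partial_tF$ at $t_0$. By convexity $t_0$ is still a minimiser, so $F\ge-z^2/2$ continues to hold on $[0,t_1]$.

Let $\nu_1$ consist of one unit mass at each atom of $\rho$ and two more at a maximiser of $f$. Apply Lemma \ref{L:round}, and let $M$ be diagonal with spectrum $\nu_0+\nu_1+\nu_2$. For each atom $x$ of $\rho$, give $\mu$ the coordinate $\rho(\{x\})^{1/2}$ at one eigenvalue equal to $x$, and set its other coordinates to zero. This pair is compatible and has $\lambda_+=h$. If $h>0$, the weight $h$ occurs at least twice. Moreover
\begin{multline*}
K_+(t)-t(q-\ell)=F(t;\nu,\rho)-\int\L_1(tf)\dd(\nu-\nu_0)\\
+\Bigl\{\int\L_1(tf)\dd(\nu_1+\nu_2)-\L_1(th)\Bigr\}.
\end{multline*}
The term $\L_1(th)$ is either zero or cancels one unit mass of $\nu_1$. Also $-t|f|\le\L_1(tf)\le\Lambda t|f|$ for $t\in[0,t_1]$. By Lemma \ref{L:round}, the right side is therefore at least
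\[
-z^2/2-\Lambda t(5d+7T/\kappa)-14tT/\kappa.
\]
Since $\ell\le d$ and $\Lambda\ge1$, this proves \eqref{eq:base}.

\emph{From the cgf to a lower bound.} Suppose that $q'\in\mathbb R$ and $z'>0$ satisfy
\begin{equation}\label{eq:crit}
K_+(t)\ge tq'-z'^2/2\ \text{ on }[0,t_1],\qquad t_1K_+'(t_1)-K_+(t_1)\ge z'^2/2.
\end{equation}
Adding the two at $t=t_1$ gives $K_+'(t_1)\ge q'$. By convexity the first inequality then holds for all $t\ge0$. Hence $r_{K_+}(q')\le z'$, and Lemma \ref{L:root} gives $P^*(q')\ge\Pb(z')$.

\emph{Proof of \eqref{eq:shift}.} Let $h>0$, and define $y$ and $t_1$ by $1+y=(1-2t_1h)^{-1}=(1+z)^2$. Then
\[
\frac{\L_1(t_1h)}{t_1h}=\Bigl(1+\frac1y\Bigr)\log(1+y)\le1+2\log(1+z),
\]
so by convexity of $\L_1$ we may take $\Lambda=1+2\log(1+z)$. Each term of $K_+$ is convex and vanishes at $0$, so it contributes a non-negative amount to $t_1K_+'(t_1)-K_+(t_1)$. The remaining term $\L_1(th)$ contributes
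\[
\tfrac12\{y-\log(1+y)\}=\tfrac12z^2+z-\log(1+z)\ge\tfrac12z^2.
\]
Thus \eqref{eq:crit} holds with $q'=q-\Lambda\Delta$ and $z'=z$, which proves \eqref{eq:shift}.

If $h=0$, then $K_+=K$, and \eqref{eq:base} can be achieved with $\Lambda=1$ for every $t_1$. The compatible vectors $(\eta,\delta)$ form a compact set, on which $K(t)$ is continuous for each $t\ge0$. A limit point as $t_1\to\infty$ satisfies \eqref{eq:base} for all $t\ge0$. Lemma \ref{L:root} then gives $P^*(q-\Delta)\ge\Pb(z)$, which implies \eqref{eq:shift}.

\emph{Proof of \eqref{eq:ratio}.} Take $t_1=1/(4d)$ and $z'=z+5\Delta/\sigma$. We may take $\Lambda=5/3$, since $4\L_1(1/4)=2\log2<5/3$. For $t\in[0,t_1]$ we have $0<1-2t\lambda_i\le3/2$, so each term of $K_+''(t)$ is at least $(2/3)^3$ times its value at $0$. The deleted term, if any, has a copy in $K_+$, so $K_+''(0)\ge\frac12\Var Q_f\ge\sigma^2/2$. Hence $K_+''\ge\sigma^2/9$ on $[0,t_1]$, and
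\[
t_1K_+'(t_1)-K_+(t_1)=\int_0^{t_1}tK_+''(t)\dd t\ge\frac12\Bigl(\frac\sigma{12d}\Bigr)^2\ge\frac{z'^2}2.
\]
The same bound on $K_+''$ shows that $K_+(t)/t-\sigma^2t/18$ is non-decreasing on $(0,t_1]$. For $t$ in this range, apply \eqref{eq:base} at $u=tz/z'$ to obtain
\begin{align*}
\frac{K_+(t)+z'^2/2}t&\ge\frac{K_+(u)}u+\frac{\sigma^2(t-u)}{18}+\frac{z'^2}{2t}\\
&\ge q-\frac{5\Delta}3+(z'-z)\Bigl(\frac{z'}{2t}+\frac{\sigma^2t}{18z'}\Bigr)\\
&\ge q-\frac{5\Delta}3+(z'-z)\frac\sigma3=q.
\end{align*}
So \eqref{eq:crit} holds with $q'=q$, and $P^*(q)\ge\Pb(z')$. \qed

\end{document}
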